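# Sharp scaling of the Bouncy Particle Sampler for two-scale Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Particle Sampler is a piecewise deterministic Monte Carlo method that copes well with anisotropy. For a Gaussian target with scales of order $1$ and $\epsilon$, it mixes in $O(\epsilon^{-1})$ jumps. We determine how far this can be improved, by identifying the factor in front of $\epsilon^{-1}$ up to absolute constants. Let $d$ be the dimension, $\sigma$ the largest standard deviation, and $r$ the number of *distinct* scales of order $\epsilon$. Suppose that Gaussian velocities are refreshed at a constant rate $\rho$. As $\epsilon\to0$ with everything else fixed, the $L^2$ relaxation time is of order
$$\rho\sigma^2+\frac{d}{r\rho}.$$
Equal small scales are therefore the worst case, and they attain the known general upper bound. If $r$ is proportional to $d$, the limiting relaxation time is free of the dimension. Among targets of condition number $\kappa\to\infty$, the optimally tuned sampler can need order $d\sqrt\kappa$ jumps or as few as order $\sqrt\kappa$.

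## 1. Introduction

The Bouncy Particle Sampler (BPS) of Peters and de With (2012) and Bouchard-Côté, Vollmer and Doucet (2018) moves along straight lines. At random times it reflects its velocity in a level set of the target density, and occasionally it redraws the velocity.

Bierkens, Kamatani and Roberts (2023) studied this process for Gaussian targets with covariance $\operatorname{diag}(\Lambda_{\rm K}^2,\epsilon^2\Lambda_{\rm L}^2)$. They obtained an averaged limit as $\epsilon\to0$ and inferred a cost of $O(\epsilon^{-1})$ jumps, against $O(\epsilon^{-2})$ for the Zig-Zag sampler in generic position. Their BPS theorem assumes $\Lambda_{\rm L}=I$, because the null space of the fast generator changes with $\Lambda_{\rm L}$. They do not estimate the mixing time of the limit, which is where the dimension and the refreshment rate enter.

Hypocoercivity gives upper bounds on this time. Following Andrieu et al. (2021), Lu and Wang (2022, Theorem 1) proved an estimate which, for these targets, bounds the relaxation time by $C(\rho\sigma^2+d/\rho)$. After tuning, this amounts to $O(d\sqrt\kappa)$ jumps. They leave open whether the BPS can have a dimension-free rate. Lu and Luo (2026b) obtain the same complexity from a cold start, up to logarithms. Lu and Luo (2026c) give Rényi bounds, and a Zig-Zag lower bound on a Gaussian ridge.

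In the other direction, the high-dimensional limit of Bierkens, Kamatani and Roberts (2022) shows that the log density of an isotropic Gaussian needs order $d$ jumps to decorrelate. Single coordinates can move faster (Deligiannidis et al., 2021). We know of no earlier matching bounds that describe how the spectrum of an anisotropic target affects the dependence on $d$.

Our contributions concern Gaussian targets, Gaussian velocities and a constant refreshment rate.

1. For every $\Lambda_{\rm K}$, $\Lambda_{\rm L}$ and $\rho$, the relaxation time as $\epsilon\to0$ lies within absolute constants of $\rho\sigma^2+d/(r\rho)$, where $r$ is the number of distinct entries of $\Lambda_{\rm L}$ (Theorem 3.1). This is a statement about the operator norm of the full semigroup. It also determines the optimal number of jumps (Theorem 3.2).
2. When $r$ is proportional to $d$ and $\epsilon$ is small enough, this improves the general upper bound on the tuned sampler by a factor of order $\sqrt d$. In some examples even the number of jumps is dimension-free.
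3. For $\Lambda_{\rm K}=1$ and $\Lambda_{\rm L}=I$, one relaxation time costs at least $(d-1)/(4\pi\epsilon)$ expected jumps, for every $d\ge2$, $\epsilon\le1$ and $\rho$ (Theorem 3.3). The bound $O(d\sqrt\kappa)$ is thus sharp in $d$ and $\kappa$ jointly.

Section 2 illustrates the results when there is one slow coordinate. Section 3 states them and outlines the proofs. Section 4 analyses the leading-order generator, and Section 5 is a discussion. Appendices A and B complete the proofs of the upper and lower bounds.

## 2. Exhibit of main results in the case of one slow coordinate

Take $\Lambda_{\rm K}=1$, and let $y$ be the position rescaled to be standard normal. The potential $U=|y|^2/2$ has variance $d/2$. The explanations in this section are informal.

### 2.1. Equal fast scales

If $\Lambda_{\rm L}=I$, free motion and bounces conserve the speed and the angular momentum $J=y_{\rm L}\wedge v_{\rm L}$. In high dimension the conserved quantity $|J|-|v|^2/2$ differs from $U$ by $O(1)$. A refreshment leaves $U$ unchanged, so it moves this quantity by $O(1)$. Order $d$ refreshments are then needed to cover its range, and they take time $d/\rho$. Frequent refreshment makes the slow coordinate diffusive, with time scale $\rho$. The best compromise is $\rho\asymp\sqrt d$.

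### 2.2. Unequal fast scales

If $\Lambda_{\rm L}$ has $r$ distinct entries, each eigenspace has its own angular momentum $J_j$. Now $\sum_j|J_j|-|v|^2/2$ tracks $U$ only up to a constant and a fluctuation of order $\sqrt r$. This obstruction disappears after $d/r$ refreshments. The main work is to show that no worse one exists.

### 2.3. Discussion of the examples

Table 1 follows from Theorems 3.1 and 3.2. In every row the condition number is $\epsilon^{-2}$ for small $\epsilon$.

| $\Lambda_{\rm L}$ | Jumps per unit time | Best relaxation time | Cost |
|---|---|---|---|
| $I$ | $\sqrt d\,\epsilon^{-1}$ | $\sqrt d$ | $d\,\epsilon^{-1}$ |
| $r$ distinct values in $[1,2]$, the smallest being $1$ | $\sqrt d\,\epsilon^{-1}$ | $\sqrt{d/r}$ | $d\,r^{-1/2}\epsilon^{-1}$ |
| $\operatorname{diag}(1,2,\dots,d-1)$ | $\epsilon^{-1}$ | $1$ | $\epsilon^{-1}$ |

*Table 1. Exact orders as $\epsilon\to0$, up to absolute constants.*

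The distinct values in the second row may be arbitrarily close together, provided they stay fixed as $\epsilon\to0$.

## 3. Main results and proof strategy

Let $d=k+l$ with $k,l\ge1$. Let $\Lambda_{\rm K}$ and $\Lambda_{\rm L}$ be positive diagonal matrices of sizes $k$ and $l$, and put $\Lambda^\epsilon=\operatorname{diag}(\Lambda_{\rm K},\epsilon\Lambda_{\rm L})$. The target is $\mathcal N(0,Q^{-1})$ with $Q=(\Lambda^\epsilon)^{-2}$. Diagonal form is no restriction, since the BPS commutes with rotations. Let $\sigma$ be the largest entry of $\Lambda_{\rm K}$ and $r$ the number of distinct diagonal entries of $\Lambda_{\rm L}$.

Write $y=(\Lambda^\epsilon)^{-1}x$, $U=|y|^2/2$, $s=v^\top Qx$ and $n=Qx/|Qx|$. The generator is
$$\mathcal L^\epsilon=v^\top\partial_x+s_+(\mathcal B^\epsilon-\mathrm{id})+\rho(\mathcal R-\mathrm{id}).$$
Here $s_\pm=\max(\pm s,0)$, the operator $\mathcal B^\epsilon$ replaces $v$ by $v-2(v^\top n)n$, and $\mathcal R$ averages over $v\sim\mathcal N(0,I_d)$.

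In the coordinates $(y,v)$ the invariant law $\mu$ is standard normal. We use these coordinates to identify the spaces $L^2(\mu)$ for different $\epsilon$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product, and $f^\perp=f-\mathcal Rf$.

With $P_t$ the transition semigroup, define
$$\tau_\epsilon(\rho)=\inf\{t:\ \|P_tf\|\le e^{-1}\|f\|\text{ whenever }\mu(f)=0\},\qquad \mathrm{Cost}_\epsilon=\inf_{\rho>0}\,\big(\mu(s_+)+\rho\big)\,\tau_\epsilon(\rho).$$
The cost is the stationary expected number of jumps in one relaxation time, at the best refreshment rate.

### 3.1. Main results in the anisotropic limit

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all fixed $k,l,\Lambda_{\rm K},\Lambda_{\rm L}$ and $\rho>0$,*
$$c\Big(\rho\sigma^2+\frac d{r\rho}\Big)\le\liminf_{\epsilon\to0}\tau_\epsilon(\rho)\le\limsup_{\epsilon\to0}\tau_\epsilon(\rho)\le C\Big(\rho\sigma^2+\frac d{r\rho}\Big).$$
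*The lower bound also holds for $\liminf_i\tau_{\epsilon_i}(\rho_i)$ whenever $\epsilon_i\to0$ and $\rho_i\to\rho\in[0,\infty]$. It is read as $+\infty$ when $\rho\in\{0,\infty\}$.*

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all fixed $k,l,\Lambda_{\rm K},\Lambda_{\rm L}$,*
$$c\,\sigma\sqrt{\frac dr\operatorname{tr}\Lambda_{\rm L}^{-2}}\le\liminf_{\epsilon\to0}\epsilon\,\mathrm{Cost}_\epsilon\le\limsup_{\epsilon\to0}\epsilon\,\mathrm{Cost}_\epsilon\le C\sigma\sqrt{\frac dr\operatorname{tr}\Lambda_{\rm L}^{-2}}.$$
*The upper bound is attained with $\rho=\sigma^{-1}\sqrt{d/r}$.*

Only the fast scales count towards $r$. Making the slow scales distinct does not help.

### 3.2. A non-asymptotic lower bound

**Theorem 3.3.** *Let $Q$ be any positive definite $d\times d$ matrix with $r'$ distinct eigenvalues, the smallest being $\sigma^{-2}$. The BPS for $\mathcal N(0,Q^{-1})$ satisfies, for every $\rho>0$,*
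$$\tau(\rho)\ge\max\Big\{\frac{\rho\sigma^2}2,\ \frac d{4r'\rho}\Big\},\qquad\text{and hence}\qquad \mathrm{Cost}\ge\frac\sigma\pi\sqrt{\frac{d\operatorname{tr}Q}{8r'}}.$$

For $\Lambda_{\rm K}=1$, $\Lambda_{\rm L}=I$ and $\epsilon\le1$, this gives $\mathrm{Cost}_\epsilon\ge(d-1)/(4\pi\epsilon)$.

### 3.3. Proof strategy

We first show that the fast dynamics conserves only its kinetic energy and one angular momentum per eigenspace. As a result, the squared normal velocity at a bounce can be replaced by an average $\Theta$ of $r$ independent $\chi^2_1$ variables, whose variance is $2/r$.

For the upper bound we use the corrector of Dolbeault, Mouhot and Schmeiser (2015), in the unshifted form of Fan, Li and Lu (2026). The dimension enters that argument through one term, and the replacement by $\Theta$ reduces this term from $\sqrt d$ to $\sqrt{d/r}$. To bound an operator norm, the replacement must hold uniformly over initial conditions. We prove this by a Fourier argument in the spirit of velocity averaging (Golse et al., 1988), together with a tail estimate.

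For the lower bound we construct a function that is conserved by the averaged dynamics and lies within $O(\sqrt r)$ of $U$ in $L^2$, up to a constant.

We record some facts about domains. The cut-offs $\chi(|x|/j^2)\chi(|v|/j)$ commute with $\mathcal B^\epsilon$ and have derivative $O(1/j)$ along the flow. The bounce term is bounded on their supports, and refreshment is a bounded perturbation. Friedrichs mollification therefore makes $C_c^\infty$ graph-dense in the maximal $L^2(\mu)$ domains of $\mathcal L^\epsilon$ and of
$$\mathcal L^{\epsilon*}=-v^\top\partial_x+s_-(\mathcal B^\epsilon-\mathrm{id})+\rho(\mathcal R-\mathrm{id}).$$
Both operators are dissipative on $C_c^\infty$, so the maximal operators generate $P_t$ and $P_t^*$ (compare Holderrieth, 2021). On the domain of $\mathcal L^\epsilon$,
$$-\langle f,\mathcal L^\epsilon f\rangle=\tfrac14\mu\big(|s|(\mathcal B^\epsilon f-f)^2\big)+\rho\|f^\perp\|^2.\tag{1}$$

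## 4. Properties of the leading-order generator

The term of order $\epsilon^{-1}$ in $\mathcal L^\epsilon$ is
$$\mathcal L_0=\mathcal T+s^0_+(\mathcal B^0-\mathrm{id}),\qquad \mathcal T=v_{\rm L}^\top\Lambda_{\rm L}^{-1}\partial_{y_{\rm L}},\qquad s^0=v_{\rm L}^\top\Lambda_{\rm L}^{-1}y_{\rm L}.$$
The operator $\mathcal B^0$ reflects $v$ along the unit vector $n^0$ proportional to $(0,\Lambda_{\rm L}^{-1}y_{\rm L})$.

Let $y_j,v_j\in\mathbb R^{m_j}$, $1\le j\le r$, be the components of $y_{\rm L},v_{\rm L}$ in the eigenspaces of $\Lambda_{\rm L}$. Put
$$\alpha=|v_{\rm L}|^2/2,\qquad J_j=y_j\wedge v_j,\qquad J=(J_1,\dots,J_r),\qquad b=\tfrac12\sum_j|J_j|,$$
where $|J_j|^2=|y_j|^2|v_j|^2-(y_j^\top v_j)^2$. Free motion and bounces conserve $J$ for every $\epsilon$.

### 4.1. The null space

By the analogue of (1), the null space of $\mathcal L_0$ consists of the functions with $\mathcal Tf=0$ and $\mathcal B^0f=f$. The case $r=1$ of the next result corresponds to Proposition 4.7 of Bierkens, Kamatani and Roberts (2023).

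**Proposition 4.1.** *A square-integrable function $f(y_{\rm L},v_{\rm L})$ satisfies $\mathcal Tf=0$ in distributions and $\mathcal B^0f=f$ if and only if it is almost everywhere a function of $(\alpha,J)$.*

*Proof.* Sufficiency is clear. Within this proof write $x=\Lambda_{\rm L}y_{\rm L}$, $v=v_{\rm L}$, $Q=\Lambda_{\rm L}^{-2}$ and $U=x^\top Qx/2$, so that $\mathcal T=v^\top\partial_x$. Rescale $J_j$ to $x_j\wedge v_j$, and let $q_1<\dots<q_r$ be the eigenvalues of $Q$.

For smooth $H$, let $X_H=(\partial_vH)^\top\partial_x-(\partial_xH)^\top\partial_v$. We use the identity $[X_G,X_H]=X_{X_GH}$.

*Step 1: two more vector fields annihilate $f$.* Let $g=Qx$, $s=v^\top g=\mathcal TU$ and $\lambda=2s/|g|^2$. The reflected velocity is $w=v-\lambda g$. On $\{s\ne0\}$, conjugating $\mathcal T$ by the reflection gives
$$\widetilde{\mathcal T}=w^\top\partial_x+\lambda\big(Qw-s^{-1}(v^\top Qw)\,g\big)^\top\partial_v,$$
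where the coefficient of $g$ is fixed by conservation of $|v|$. By assumption $\widetilde{\mathcal T}f=0$.

Define $Y_H=X_H-s^{-1}(\mathcal TH)X_U$. The map $H\mapsto Y_H$ obeys the chain rule, and $Y_U=0$. Since $\partial_v\lambda=2g/|g|^2$ and $\partial_x\lambda=2Qw/|g|^2$, we have $\mathcal T-\widetilde{\mathcal T}=sY_\lambda$. Hence $Y_{2/\lambda}f=0$ on $\{s\ne0\}$.

Put $a_i=v^\top Q^iv$, $\zeta=s/\sqrt{a_1}$ and $x_0=x-(s/a_1)v$. Then
$$U=U_0+\zeta^2/2,\qquad 2/\lambda=H_1\zeta+H_0+H_{-1}/\zeta,$$
where
$$U_0=U(x_0),\quad H_1=\frac{a_2}{a_1^{3/2}},\quad H_0=\frac{2x^\top(a_1Q^2v-a_2Qv)}{a_1^2},\quad H_{-1}=\frac{|Qx_0|^2}{\sqrt{a_1}}.$$
These four functions are constant under free motion. For each of them $Y_H=X_H$, and $X_H$ commutes with $\mathcal T$. From $Y_U=0$ we get $\zeta Y_\zeta=-X_{U_0}$. Therefore, on $\{\zeta\ne0\}$,
$$\zeta^4X_{H_1}f+\zeta^3X_{H_0}f+\zeta^2(X_{H_{-1}}-H_1X_{U_0})f+H_{-1}X_{U_0}f=0.$$

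The coefficients of this polynomial in $\zeta$ are distributions annihilated by $\mathcal T$, while $a_1^{-1/2}\mathcal T\zeta=1$. Applying $a_1^{-1/2}\mathcal T$ four times gives $X_{H_1}f=0$. Applying it three times then gives $X_{H_0}f=0$. Both identities extend to $\{v\ne0\}$ by invariance under free motion.

*Step 2: each block can be translated separately.* Let $u_j=|v_j|^2$, so that $a_i=\sum_jq_j^iu_j$. On functions of $u$, the field $-X_{H_0}/2$ acts as
$$\mathcal W=\sum_j\frac{2q_j}{a_1}\Big(q_j-\frac{a_2}{a_1}\Big)u_j\,\partial_{u_j}.$$
Taking commutators, we find that $X_Ff=0$ for each of the $r$ functions
$$\textstyle\sum_ju_j,\qquad \mathcal W^iH_1\quad(0\le i\le r-2).\tag{2}$$
These functions are analytic on the half-space $\{a_1>0\}$.

The field $\mathcal W$ is tangent to the hyperplane $\sum_ju_j=1$ and vanishes at $e_1=(1,0,\dots,0)$. In the coordinates $u_2,\dots,u_r$ on this hyperplane, its linearisation at $e_1$ is diagonal, with the distinct entries $\omega_j=2q_j(q_j-q_1)/q_1$. In the same coordinates, at $e_1$,
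$$\partial_{u_j}\mathcal W^iH_1=\omega_j^i\,\partial_{u_j}H_1,\qquad \partial_{u_j}\log H_1=\Big(\frac{q_j}{q_1}-1\Big)\Big(\frac{q_j}{q_1}-\frac12\Big)\ne0.$$
By the Vandermonde formula, the Jacobian of (2) is non-zero at $e_1$. By analyticity it is non-zero on an open set of full measure.

For a function of $u$ we have $X_F=2\sum_j(\partial_{u_j}F)\,v_j^\top\partial_{x_j}$. On that open set it follows that $v_j^\top\partial_{x_j}f=0$ for each $j$. Thus $f$ is almost everywhere a function of $(v,J)$.

*Step 3: two reflections connect almost all velocities.* Disintegrate with respect to $J$ and fix a typical value. Let $V_j$ be the plane of $J_j$ if $m_j\ge2$, and the eigenline if $m_j=1$. On this fibre, $f$ is a function $F$ of $v\in V=\bigoplus_jV_j$. For $v$ with all $v_j\ne0$, define the linear space
$$E(v)=\{v'\in V:\ \text{for some }\lambda',\ v_j\wedge v_j'=\lambda'q_jJ_j\text{ for all }j\}.$$

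As $x$ ranges over the positions compatible with $(v,J)$, the gradient $Qx$ ranges over the affine hyperplane $\lambda'=-1$ of $E(v)$. If every $m_j=1$, it ranges over all of $E(v)=V$. In either case its direction covers almost all of the projective space of $E(v)$. Reflection maps the directions not orthogonal to $v$ diffeomorphically onto $\{v'\in E(v):|v'|=|v|,\ v'\ne v\}$.

Fix also a typical speed, and extend $F$ from that sphere to be homogeneous of degree zero. The space $E(v)$ is unchanged when $v$ is scaled. So for almost every $v$, the function $F$ is almost everywhere constant on $E(v)$. Hence $F(v')=F(v'')$ almost everywhere on the manifold of triples $(v,v',v'')$ with $v',v''\in E(v)$.

If every $m_j=1$, this finishes the proof. Otherwise, restrict to the triples with $v_j'\wedge v_j''\ne0$ in every plane $V_j$. This condition holds for almost every pair $(v',v'')\in V^2$. The equations
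$$v_j\wedge v_j'=\lambda'q_jJ_j,\qquad v_j\wedge v_j''=\lambda''q_jJ_j$$
then determine $v_j$ in each plane. So $(v',v'')$, $(\lambda',\lambda'')\ne0$ and the non-zero components of $v$ in the eigenlines are product coordinates on this set. By Fubini's theorem, $F(v')=F(v'')$ for almost all pairs in $V^2$. ∎

The fast dynamics also has no undamped oscillations.

**Lemma 4.2.** *Let $f$ be complex and square-integrable. If $\mathcal B^0f=f$ and $\mathcal Tf=\mathrm i\theta f$ for a real $\theta\ne0$, then $f=0$.*

*Proof.* For $a>0$ let $f_a(y,v)=\operatorname{sgn}f(y,av)$, where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. Then $f_a$ is bounded, $\mathcal B^0f_a=f_a$ and $\mathcal Tf_a=\mathrm i(\theta/a)f_a$. For $F=f_a\bar f_{a'}$,
$$\mathrm i\theta(1/a-1/a')\,\mu(F)=\mu(\mathcal TF)=\mu(s^0F)=0,$$
because $\mathcal B^0$ fixes $F$ and changes the sign of $s^0$. If $f\ne0$, the $f_a$ form an uncountable orthogonal family of non-zero functions. This contradicts separability. ∎

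### 4.2. Averaged quantities

Let $\Pi$ be conditional expectation under $\mu$ given $(y_{\rm K},v_{\rm K},\alpha,J)$. Define
$$z_j=v_j^\top y_j/|y_j|,\qquad \Theta=\frac1r\sum_jz_j^2.$$
Given the position, $\Theta$ has mean $1$ and variance $2/r$.

We use the inverse Gaussian law with density
$$\iota_b(t)=b\,\pi^{-1/2}t^{-3/2}e^{-(t-b)^2/t},\qquad t>0,$$
read as the point mass at zero when $b=0$. Its Laplace transform is $\exp(-2b(\sqrt{1+\lambda}-1))$. Hence its variance is $b/2$, and $\iota_b*\iota_{b'}=\iota_{b+b'}$. Let $\mathrm{Ga}(a)$ be the gamma law with shape $a$ and unit scale. Let $p_m(\cdot\,|b)$ be the density of $\mathrm{Ga}(m/2)*\iota_b$.

**Lemma 4.3.** *Under $\mu$ the following hold.*

1. *$\Pi\big[H(y_{\rm L})\big(2(v^\top n^0)_-^2-\Theta\big)\big]=0$ for every polynomial $H$.*
2. *Given $J$, the variable $\alpha$ has density $p_r(\cdot\,|b)$, and $\vartheta:=\Pi\Theta=p_{r+2}(\alpha|b)/p_r(\alpha|b)$.*
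3. *$\Xi:=|y_{\rm L}|^2/2+\alpha-2b$ has law $\mathrm{Ga}(r)$ and is independent of $J$.*

*Proof.* Let $\tilde v_j$ be the part of $v_j$ orthogonal to $y_j$. The vector $z$ is standard normal and independent of $(y,v_{\rm K},\tilde v)$. The pair $(\alpha,J)$ depends on $z$ only through $|z|$. Also $v^\top n^0=z^\top e$ for a unit vector $e\in\mathbb R^r$ depending on $y_{\rm L}$. Averaging over the direction of $z$ proves the first claim.

Put $R_j=|y_j|^2/2\sim\mathrm{Ga}(m_j/2)$, $S_j=|\tilde v_j|^2/2\sim\mathrm{Ga}((m_j-1)/2)$ and $b_j=|J_j|/2=\sqrt{R_jS_j}$. The variables $R_j$ and $S_j$ are independent of each other and of the direction of $J_j$. For $m_j\ge2$, the joint density of $(b_j,S_j)$ is proportional to
$$b_j^{m_j-1}S_j^{-3/2}\exp(-S_j-b_j^2/S_j).$$
So, given $J$, the $S_j$ are independent with laws $\iota_{b_j}$. This also holds when $m_j=1$.

Now $\alpha=r\Theta/2+\sum_jS_j$, with $r\Theta/2\sim\mathrm{Ga}(r/2)$. Weighting this gamma law by $\Theta$ turns it into $\mathrm{Ga}(r/2+1)$. This proves the second claim.

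Finally, $\Xi=r\Theta/2+\sum_j(R_j+S_j-2b_j)$. For $m_j\ge2$ the $j$th summand equals $(S_j-b_j)^2/S_j$. Scaling $t$ and $b$ by $1+\lambda$ in $\iota_b$ shows that its conditional Laplace transform is $(1+\lambda)^{-1/2}$, an identity due to Shuster (1968). For $m_j=1$ the summand is $R_j\sim\mathrm{Ga}(1/2)$. The third claim follows. ∎

Formally, the averaged motion between refreshments is $\dot x_{\rm K}=v_{\rm K}$, $\dot v_{\rm K}=-\vartheta\Lambda_{\rm K}^{-2}x_{\rm K}$, with $|v|$ and $J$ fixed. Define
$$\Omega(\alpha,b)=e^\alpha p_{r+2}(\alpha|b)=\int_0^\alpha e^tp_r(t|b)\,\mathrm dt,\qquad \mathcal I=|y_{\rm K}|^2/2-\log\Omega(\alpha,b).$$
By Lemma 4.3, $\partial_\alpha\log\Omega=1/\vartheta$. Since $\alpha=(|v|^2-|v_{\rm K}|^2)/2$, at fixed $|v|$ and $b$ we have
$$\partial_{x_{\rm K}}\mathcal I=\Lambda_{\rm K}^{-2}x_{\rm K},\qquad \partial_{v_{\rm K}}\mathcal I=v_{\rm K}/\vartheta.\tag{3}$$
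So $\mathcal I$ is conserved by the averaged motion. For $d=2$, $2\mathcal I$ equals $y_{\rm K}^2-\log v_{\rm L}^2$ up to a constant. This is the invariant in Remark 2.2 of Bierkens, Kamatani and Roberts (2023), with the sign of the logarithm reversed.

**Lemma 4.4.** *Let $\varsigma^2=(b+r+2)/2$ and $\Phi=\mathcal I+2b-\log\varsigma$. Then $\operatorname{Var}(\Phi-U)\le C_0^2r$ for an absolute constant $C_0$.*

*Proof.* We have $\Phi=U-\Xi-\log D$ with $D=\varsigma\,p_{r+2}(\alpha|b)$. As $\operatorname{Var}\Xi=r$, it suffices to bound $\|\log D\|$ by an absolute constant.

By Stirling's formula, the density of $\mathrm{Ga}(r/2+1)$ is at most $(\pi r)^{-1/2}$. For $b\ge1$ we have $\iota_b\le Cb^{-1/2}$. This is immediate for $t\ge b/2$, and for $t<b/2$ it follows from $(t-b)^2\ge b^2/4$. Convolution preserves both bounds, so $D\le C$.

For the lower tail, consider the probability measure $\Theta\mu$. Under it, $\alpha$ has conditional density $p_{r+2}(\cdot\,|b)$, whose variance is $\varsigma^2$. Chebyshev's inequality gives $\mu(\Theta1_{D<\delta})\le M^{-2}+2M\delta$ for every $M>0$. Taking $M=\delta^{-1/3}$ gives $3\delta^{2/3}$.

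The Chernoff bound gives $\mu(\Theta<\theta)\le(\theta e^{1-\theta})^{r/2}\le(e\theta)^{1/2}$ for $\theta\le1$. With $\theta=\delta^{4/9}$ and $\delta\le1$,
$$\mu(D<\delta)\le(e\theta)^{1/2}+3\delta^{2/3}/\theta\le5\delta^{2/9}.$$
So $\log D$ is bounded above and has a uniformly exponential lower tail. ∎

## 5. Discussion

The order $\epsilon^{-1}$ found by Bierkens, Kamatani and Roberts (2023) holds for every $\Lambda_{\rm L}$, and no choice of refreshment rate improves it. The factor in front of it is sensitive to degeneracy. For given $d$ and $\sigma$, the choice $\Lambda_{\rm L}=I$ gives the largest possible order of the limiting relaxation time. Splitting its eigenvalues gains a factor of order $\sqrt l$. This suggests that exactly equalising the fast scales by preconditioning can be counterproductive.

There are three limitations. First, the proofs of Theorems 3.1 and 3.2 use compactness, so they do not say how small $\epsilon$ must be. The threshold may depend on $d$, on $\rho$ and on the gaps between the scales, and only Theorem 3.3 applies when $d$ grows at fixed $\epsilon$. Second, we count jumps and ignore the work needed to simulate each one. Third, the targets are Gaussian. A quantitative threshold in $\epsilon$ is the most useful next step.

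## Appendix A. Proof of the upper bound

Rescaling space and time by $\sigma$ replaces $\rho$ by $\rho\sigma$, so we may assume $\sigma=1$. Take $\epsilon\le1$ small enough that $Q\ge I$.

Throughout, $f_t=P_tf$, where $f$ is in the domain of $\mathcal L^\epsilon$ and $\|f\|\le1$. By (1),
$$\int_0^\infty\Big\{\tfrac14\mu\big(|s|(\mathcal B^\epsilon f_t-f_t)^2\big)+\rho\|f_t^\perp\|^2\Big\}\,\mathrm dt\le\tfrac12.\tag{4}$$
Let $\nu$ be the standard normal law of $(y_{\rm L},v)$. Integration against $\nu$ leaves a function of $x_{\rm K}$.

**Lemma A.1.** *Let $w\in L^2(\nu)$ satisfy $\Pi w=0$, and let $\chi\in C_c^\infty((0,\infty)\times\mathbb R^k)$. Then $\chi\,\nu(wf_t)\to0$ in $L^2(\mathrm dt\,\mathrm dx_{\rm K})$ as $\epsilon\to0$, uniformly in $f$.*

*Proof.* Call a quantity *negligible* if it tends to zero in this sense. The function $F=\chi f_t$ is bounded in $L^2(\mathrm dt\,\mathrm dx_{\rm K}\,\mathrm d\nu)$. Let $\phi,\phi'$ be smooth, compactly supported, complex functions of $(y_{\rm L},v)$, with $\phi'$ supported in $\{s^0\ne0\}$.

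First,
$$\nu\big(F(\mathcal B^0-\mathrm{id})\phi'\big)=\nu\big(\phi'(\mathcal B^\epsilon-\mathrm{id})F\big)+\nu\big(F(\mathcal B^0-\mathcal B^\epsilon)\phi'\big)\tag{5}$$
is negligible. For the first term, $\epsilon|s|$ is bounded below on the support of $\chi\phi'$ when $\epsilon$ is small, and (4) applies. For the second, $\mathcal B^\epsilon\phi'\to\mathcal B^0\phi'$ in $L^2(\nu)$, locally uniformly in $x_{\rm K}$.

Next,
$$(\epsilon\partial_t-\epsilon v_{\rm K}^\top\partial_{x_{\rm K}}-\mathcal T)f_t=\epsilon s_+(\mathcal B^\epsilon-\mathrm{id})f_t-\epsilon\rho f_t^\perp.\tag{6}$$
Since $\epsilon s$ is locally bounded, (4) shows that the right side is $O(\sqrt\epsilon)$ in $L^2$ on compact sets. Inserting $\chi$ adds an error $O(\epsilon)$.

Let $\hat F(\omega,\xi)$ be the Fourier transform of $F$ in $(t,x_{\rm K})$. For a unit vector $p=(\beta,\omega',\xi')$ with $\beta\ge0$, put
$$D_p\phi=\mathrm i(\omega'-\xi'^\top v_{\rm K})\phi-\beta\mathcal T^*\phi,\qquad \mathcal T^*=s^0-\mathcal T.$$
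By (6) and Plancherel's theorem, $\nu(\hat FD_p\phi)$ is negligible in $L^2(\mathrm d\omega\,\mathrm d\xi)$ when $p$ is the direction of $(1,\epsilon\omega,\epsilon\xi)$.

We claim that, for every $p$ in the closed hemisphere, $w$ lies in the closure of the space of functions $D_p\phi+(\mathcal B^0-\mathrm{id})\phi'$. Suppose that $g\in L^2(\nu)$ annihilates this space. Then
$$\mathcal B^0g=g,\qquad \beta\,\mathcal Tg=\mathrm i(\omega'-\xi'^\top v_{\rm K})g.$$

- If $(\omega',\xi')\ne0$, the factor on the right is non-zero for almost every $v_{\rm K}$. Then $g=0$, trivially when $\beta=0$ and by Lemma 4.2 when $\beta>0$.
- If $(\omega',\xi')=0$, Proposition 4.1 gives $g=\Pi g$.

In both cases $\nu(gw)=0$, which proves the claim.

Fix $\delta>0$. The map $p\mapsto D_p\phi$ is continuous and the hemisphere is compact. So there are finitely many pairs $(\phi_i,\phi_i')$ such that, for each $p$, one of them approximates $w$ within $\delta$. At every frequency,
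$$|\nu(w\hat F)|\le\delta\,\nu(|\hat F|^2)^{1/2}+\sum_i\Big(|\nu(\hat FD_p\phi_i)|+|\nu(\hat F(\mathcal B^0-\mathrm{id})\phi_i')|\Big).$$
The sum is negligible and $\delta$ is arbitrary. ∎

**Lemma A.2.** *Let $w^\epsilon=2(v^\top n)_-^2-\Theta$. For every polynomial $H(y_{\rm L})$ and every $T<\infty$,*
$$\lim_{\epsilon\to0}\ \sup_f\int_0^T\|\nu(Hw^\epsilon f_t)\|^2\,\mathrm dt=0.$$

*Proof.* We have $|w^\epsilon|\le2|v|^2$, so the integrand is bounded and times near zero contribute little. Moreover $Hw^\epsilon\to H\,(2(v^\top n^0)_-^2-\Theta)$ in $L^2(\nu)$, locally uniformly in $x_{\rm K}$. By Lemmas 4.3 and A.1, the contribution of $\{|x_{\rm K}|\le R\}$ tends to zero for every $R$.

For the tail we use a bounded variant of $x^\top v$, the observable with which Lu and Luo (2026a) count bounces. Let
$$V=\frac{v_{\rm K}^\top x_{\rm K}}{(1+|v|^2)\sqrt{1+|x_{\rm K}|^2}},\qquad W=\frac{2(v^\top n)_-^2\ x_{\rm K}^\top\Lambda_{\rm K}^{-2}x_{\rm K}}{(1+|v|^2)\sqrt{1+|x_{\rm K}|^2}}.$$
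Then $|V|\le1$, $|v^\top\partial_xV|\le1$ and $s_-(\mathcal B^\epsilon-\mathrm{id})V=W$. Hence $\mathcal L^{\epsilon*}V\ge W-1-\rho$.

For $f\in C_c^\infty$ we have $\mathcal L^\epsilon(f^2)\ge2f\mathcal L^\epsilon f$ and $\mu(\mathcal L^\epsilon(f^2))=0$. Therefore
$$\mu(Wf^2)-(1+\rho)\|f\|^2\le\langle\mathcal L^\epsilon(f^2),V-1\rangle\le2\mu\big((V-1)f\mathcal L^\epsilon f\big).$$
By Fatou's lemma, the inequality between the outer terms extends to the domain. Along $f_t$ the right side is the derivative of $\mu((V-1)f_t^2)$, so
$$\int_0^T\mu(Wf_t^2)\,\mathrm dt\le2+(1+\rho)T.$$

Let $A_\delta=\{|v^\top n|\ge\delta,\ |v|\le1/\delta\}$, and suppose $|x_{\rm K}|\ge R\ge1$. On the part of $A_\delta$ where $v^\top n<0$, we have $W\ge c_\delta R$. On its mirror image we use $f_t^2\le2(\mathcal B^\epsilon f_t)^2+2(\mathcal B^\epsilon f_t-f_t)^2$, the bound $|s|\ge\delta R$, and (4). This gives
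$$\int_0^T\mu\big(f_t^2\,1_{A_\delta}1_{|x_{\rm K}|\ge R}\big)\,\mathrm dt\le C(\delta,T,\rho)/R.$$

Finally, $\nu(H^2|v|^41_{A_\delta^c})\to0$ as $\delta\to0$, uniformly in $\epsilon$ and $x_{\rm K}$. Apply the Cauchy–Schwarz inequality in $\nu$ on $A_\delta$ and on its complement. Letting $\epsilon\to0$, then $R\to\infty$, then $\delta\to0$ completes the proof. ∎

*Proof of the upper bound in Theorem 3.1.* Let $N=-\Delta+(Qx)^\top\partial_x$. On centred functions of $x$ we have $N\ge1$. For centred $f$ in the domain, put
$$g=\mathcal Rf,\qquad h=N^{-1}g,\qquad Gf=v^\top\partial_xh.$$
Then $\|Gf\|^2=\langle h,Nh\rangle\le\|g\|^2$. Bochner's identity gives $\|\partial_x^2h\|\le\|Nh\|$, with the Hilbert–Schmidt norm on matrices.

Let $\psi=(Qx)^\top\partial_xh=Nh+\Delta h$. Direct computation gives
$$\mathcal L^{\epsilon*}Gf=g-(v^\top\partial_x^2h\,v-\Delta h)+\big(2(v^\top n)_-^2-1\big)\psi-\rho\,Gf.\tag{7}$$
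The general bound $\|\psi\|\le2\sqrt d\,\|g\|$ is the only source of dimension dependence.

*Splitting $\psi$.* Let $q$ be the diagonal of $Q$. Let $h_\gamma$, $\gamma\in\mathbb N_0^d$, be the coefficients of $h$ in the orthonormal Hermite basis in $y$. The corresponding eigenvalue of $N$ is $q^\top\gamma$. By the Cauchy–Schwarz inequality,
$$(\Delta h)_\gamma^2=\Big(\sum_iq_i\sqrt{(\gamma_i+1)(\gamma_i+2)}\,h_{\gamma+2e_i}\Big)^2\le(q^\top\gamma+\operatorname{tr}Q)\sum_iq_i(\gamma_i+2)h_{\gamma+2e_i}^2.$$
Summing over $\gamma$ gives
$$\|\Delta h\|^2\le\sum_\gamma(q^\top\gamma+\operatorname{tr}Q)\,q^\top\gamma\;h_\gamma^2.\tag{8}$$

Choose $M$, independent of $\epsilon$, with $M\min_{i\in\rm L}q_i\ge\operatorname{tr}Q$. Write $h=h'+h''$, where $h'$ collects the terms of degree at most $M$ in $y_{\rm L}$. Split $\psi=\psi'+\psi''$ accordingly. The general bound for $h'$ and (8) for $h''$ give
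$$\|\psi'\|\le2\sqrt d\,\|g\|,\qquad\|\psi''\|\le(1+\sqrt2)\|g\|.$$
The function $\psi'$ still has degree at most $M$ in $y_{\rm L}$. The third term in (7) equals
$$\big(2(v^\top n)_-^2-1\big)\psi''+(\Theta-1)\psi'+w^\epsilon\psi'.$$

Given $x$, the first two velocity factors are centred, with variances $5$ and $2/r$. For the last term, $|\langle f,w^\epsilon\psi'\rangle|\le\|\psi'\|\,\eta(f)$, where
$$\eta(f)^2=\sum_H\|\nu(Hw^\epsilon f)\|^2$$
and $H$ runs over the finitely many orthonormal Hermite polynomials in $y_{\rm L}$ of degree at most $M$.

*The differential inequality.* The second and fourth terms in (7) are also centred given $x$, with norms at most $\sqrt2\|g\|$ and $\rho\|g\|$. Put $A=10\sqrt{d/r}+\rho$. Since $\sqrt2+\sqrt5(1+\sqrt2)+2\sqrt2<10$,
$$\langle\mathcal L^\epsilon f,Gf\rangle\ge\|g\|^2-A\|g\|\|f^\perp\|-2\sqrt d\,\|g\|\,\eta(f)\ge\tfrac12\|g\|^2-A^2\|f^\perp\|^2-4d\,\eta(f)^2.$$

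With $h_1=N^{-1}\mathcal R\mathcal L^\epsilon f$ we also have
$$\|G\mathcal L^\epsilon f\|^2=\langle\mathcal L^\epsilon f,h_1\rangle=-\langle f,G\mathcal L^\epsilon f\rangle=-\langle f^\perp,G\mathcal L^\epsilon f\rangle.$$
This implies $\langle f,G\mathcal L^\epsilon f\rangle\ge-\|f^\perp\|^2$. Adding the two estimates along $f_t$ yields
$$\tfrac12\|f_t\|^2\le\frac{\mathrm d}{\mathrm dt}\langle f_t,Gf_t\rangle+(A^2+\tfrac32)\|f_t^\perp\|^2+4d\,\eta(f_t)^2.$$

The norm $\|f_t\|$ is non-increasing, and $|\langle f_t,Gf_t\rangle|\le\|f_t^\perp\|\|\mathcal Rf_t\|\le1/2$. Integrating over $[0,T]$ and using (4) and Lemma A.2, we obtain
$$T\|f_T\|^2\le2+\frac{A^2+3/2}{\rho}+o(1),$$
uniformly in $f$. The domain is dense, so this bounds the operator norm of $P_T$ on centred functions. As $2\le\rho+1/\rho$, we conclude that
$$\limsup_{\epsilon\to0}\tau_\epsilon(\rho)\le e^2\Big(3\rho+\frac{203\,d}{r\rho}\Big).\qquad∎$$

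## Appendix B. Proofs of the lower bounds and the cost estimate

Suppose that the relaxation time $\tau$ is finite and that $f$ is centred. Then $u=\int_0^\infty P_tf\,\mathrm dt$ solves $-\mathcal L^\epsilon u=f$, and $\|u\|\le\tau\|f\|/(1-e^{-1})\le2\tau\|f\|$. By (1),
$$\tfrac14\mu\big(|s|(\mathcal B^\epsilon u-u)^2\big)+\rho\|u^\perp\|^2\le2\tau\|f\|^2.\tag{9}$$
The bounce rate is $\mu(s_+)=(2\pi)^{-1/2}\mu(|Qx|)$. Jensen's inequality, applied to the expectation and to the weights $q_i/\operatorname{tr}Q$, gives
$$\pi^{-1}\sqrt{\operatorname{tr}Q}\le\mu(s_+)\le(2\pi)^{-1/2}\sqrt{\operatorname{tr}Q}.\tag{10}$$
Both estimates hold for any Gaussian target.

*Proof of Theorem 3.3.* We may assume $\tau<\infty$. First take $f=x_1$, a principal coordinate of variance $\sigma^2$. Since $\mathcal L^*x_1=-v_1$, we have $\sigma^2=\langle u,v_1\rangle\le\|u^\perp\|$. Then (9) gives $\tau\ge\rho\sigma^2/2$.

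Next define $b$ and $\Xi$ from all $r'$ eigenspaces of $Q$, and let
$$\Psi=2b-|v|^2/2=U-\Xi.$$
Free motion and bounces conserve $\Psi$, so $\mathcal L^*\Psi=-\rho\Psi^\perp$. By Lemma 4.3, $\|\Psi^\perp\|^2\le\operatorname{Var}\Xi=r'$.

Independence of $\Xi$ and $b$ gives $\operatorname{Cov}(U+|v|^2/2,\Xi)=r'$. By the symmetry between $y$ and $v$, $\operatorname{Cov}(U,\Xi)=r'/2$, and hence $\operatorname{Var}\Psi=d/2$.

For $f=\Psi-\mu(\Psi)$ we have $\|f\|^2=\rho\langle u^\perp,\Psi^\perp\rangle$. Together with (9), this gives $d/2\le2\rho\tau r'$. The two bounds imply $\tau\ge\sigma\sqrt{d/(8r')}$, and (10) gives the bound on the cost. ∎

*Proof of the lower bound in Theorem 3.1.* Theorem 3.3 supplies the term $\rho\sigma^2$ and the case $\rho=\infty$. It remains to consider a sequence along which $\epsilon\to0$, $\rho_\epsilon\to\rho<\infty$ and $\tau_\epsilon(\rho_\epsilon)\to\tau<\infty$. We show that $\rho\tau\ge d/(16C_0^2r)$.

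Take $f=\Phi-\mu(\Phi)$, with $\Phi$ from Lemma 4.4. The solutions $u_\epsilon$ of $-\mathcal L^\epsilon u_\epsilon=f$ are bounded in $L^2(\mu)$, so a subsequence converges weakly to some $u$.

By (9) and the decomposition (5), $\mathcal B^0u=u$. Again by (9),
$$\mathcal Tu_\epsilon=-\epsilon\big\{f+v_{\rm K}^\top\partial_{x_{\rm K}}u_\epsilon+s_+(\mathcal B^\epsilon-\mathrm{id})u_\epsilon-\rho_\epsilon u_\epsilon^\perp\big\}$$
tends to zero in distributions. Proposition 4.1, applied for almost every $(x_{\rm K},v_{\rm K})$, gives $u=\Pi u$. Weak lower semicontinuity in (9) gives $\rho\|u^\perp\|^2\le2\tau\|f\|^2$.

Let $\phi$ be a smooth, compactly supported function of $(\mathcal I,|v|^2,b)\in\mathbb R^2\times(0,\infty)$. The last argument is omitted when $r=l$, since then $b=0$. We have
$$\Omega(\alpha,b)\le e^\alpha\,\mathbb P\big(\mathrm{Ga}(r/2)\le\alpha\big).$$
So on the support of $\phi$, the variable $x_{\rm K}$ is bounded and $\alpha$ is bounded away from zero.

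Regard $\phi$ as a function of $(x_{\rm K},v_{\rm K})$, with the conserved quantities $|v|$ and $b$ frozen. It is then $C^1$, with a uniformly bounded gradient. A bounce changes $v_{\rm K}$ by $-2(v^\top n)\Lambda_{\rm K}^{-2}x_{\rm K}/|Qx|$, which tends to zero almost everywhere. The bounce term of $\mathcal L^{\epsilon*}\phi$ is bounded by a constant times $|v|^2|x_{\rm K}|$. By dominated convergence,
$$\mathcal L^{\epsilon*}\phi\longrightarrow-v_{\rm K}^\top\partial_{x_{\rm K}}\phi+2(v^\top n^0)_-^2(\Lambda_{\rm K}^{-2}x_{\rm K})^\top\partial_{v_{\rm K}}\phi-\rho\phi^\perp\qquad\text{in }L^2(\mu).$$

When this limit is paired with $u=\Pi u$, Lemma 4.3 allows us to replace $2(v^\top n^0)_-^2$ by $\vartheta$. The first two terms then cancel by (3). Therefore
$$\langle f,\phi\rangle=\rho\langle u^\perp,\phi^\perp\rangle.$$
By density this holds for every square-integrable function of $(\mathcal I,|v|^2,b)$, and in particular for $\Phi$. The function $\Phi$ is not constant, so
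$$0<\|f\|\le\sqrt{2\rho\tau}\,\|\Phi^\perp\|.$$

Since $\|\Phi^\perp\|\le\|f\|$, this forces $2\rho\tau\ge1$. Since $U^\perp=0$, Lemma 4.4 gives $\|\Phi^\perp\|\le C_0\sqrt r$. Using $\operatorname{Var}U=d/2$ and Lemma 4.4 once more,
$$\sqrt{d/2}\le\|f\|+C_0\sqrt r\le2\sqrt{2\rho\tau}\,C_0\sqrt r.$$
This is the required bound. It also shows that $\rho=0$ is incompatible with $\tau<\infty$. ∎

*Proof of Theorem 3.2.* We have $\epsilon^2\operatorname{tr}Q\to\operatorname{tr}\Lambda_{\rm L}^{-2}$. The upper bound follows from (10) and Theorem 3.1 with $\rho=\sigma^{-1}\sqrt{d/r}$.

For the lower bound, any sequence of refreshment rates has a subsequence converging in $[0,\infty]$. As $\rho\sigma^2+d/(r\rho)\ge2\sigma\sqrt{d/r}$, the last part of Theorem 3.1 gives
$$\liminf_{\epsilon\to0}\ \inf_{\rho>0}\tau_\epsilon(\rho)\ge2c\,\sigma\sqrt{d/r}.$$
Multiplying by the lower bound in (10) completes the proof. ∎
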